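\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\newsec}[1]{\vspace{0.2cm}\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SD}{\mathcal{S}_D}
\newcommand{\dq}{\dot{q}}
\newcommand{\ud}{u_{\rm des}}

\begin{document}

\title{An Elementary Proof of Energy-Based Safety \\
for Fully Actuated Robotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtracting kinetic energy from a configuration constraint is a
convenient way to build a barrier function for a robot. We give a short,
self-contained proof of the theorem of Singletary, Kolathaya and Ames on
this construction, for fully actuated robots with unconstrained inputs.
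The associated quadratic program is feasible on the safe set and has an
explicit solution. When this solution is applied wherever the program is
feasible, every trajectory that starts in the safe set stays there for as
long as it exists. If the constraint has nonzero gradient on its zero
set, the construction yields a control barrier function. The proof uses
the power balance, the Cauchy--Schwarz inequality and the fundamental
theorem of calculus. It does not need the controller to be continuous,
a property that can in fact fail.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} requirements for a robot are usually stated in
terms of its configuration, while its inputs act on its acceleration.
Control barrier functions (CBFs) \cite{ames17} turn a state constraint
into a linear inequality on the input, which a quadratic program (QP)
then enforces, but a configuration constraint must first be made to
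depend on velocity. Building on a reciprocal barrier of Kolathaya
\cite{kolathaya}, Singletary, Kolathaya and Ames \cite{ska} did this by
subtracting the kinetic energy. Their main result \cite[Theorem~2]{ska}
says that, under full actuation, the resulting function is a CBF, its QP
has an explicit solution, and this solution keeps the energy-based safe
set forward invariant.

The proof in \cite{ska} rests on two general results. One solves the QP
through the KKT conditions \cite{xu}. The other is the safety theorem for
Lipschitz controllers \cite{ames17}, which derives from Nagumo's theorem.
The recent version on Lie groups \cite[Lemma~1]{letti} obtains invariance
in the same way. There are two obstacles on this route. First, a QP
controller may be discontinuous at boundary states where the input drops
out of the constraint \cite{alyaseen}, and such states occur here.
Second, the QP is infeasible for a robot at rest outside the safe set
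\cite{cortez}, so the barrier inequality is not available on a
neighborhood of that set. In the work closest to ours, Shaw Cortez,
Verginis and Dimarogonas \cite{cortez} responded by designing a
different, Lipschitz, controller and applying Brezis' invariance theorem.

We keep the original controller and simplify the proof. The QP can be
infeasible only when the robot is at rest, and at rest no input does any
work. Hence the barrier never decreases outside the safe set, whether or
not the QP is feasible, and invariance follows by integration. This
removes the Lipschitz property and the general safety theorem from the
argument. The ingredients are known. The power balance is computed in
\cite{ska}, the input $u_0$ below appears in \cite{cortez}, and projection
onto a half-space is textbook material \cite[Sec.~8.1.1]{boyd}. It is also
standard that a function which does not decrease while negative cannot
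become negative \cite{glotfelter,konda,maghenem}. Our contribution is the
observation that this principle applies to the unmodified QP.

Section~\ref{sec:background} fixes the definitions, and
Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:boundary}, which that proof does not use, discusses
existence of solutions and other choices of input outside the safe set.

\section{Background}
\label{sec:background}

Let $\dot x=f(x)+g(x)u$ be a control system on an open subset of $\R^n$,
with $u\in\R^m$. A \emph{solution} under a given feedback is a locally
absolutely continuous curve, defined on an interval $[0,T)$ with
$0<T\le\infty$, that satisfies the closed-loop equation almost
everywhere. A set is \emph{forward invariant}, or \emph{safe}, if every
solution that starts in it remains in it throughout its interval of
definition. Solutions are not assumed to be unique.

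An \emph{extended class $\mathcal K$ function} is a continuous, strictly
increasing $\alpha:\R\to\R$ with $\alpha(0)=0$.

\begin{definition}[\cite{ames17,ska}]
\label{def:cbf}
A $C^1$ function $H$ is a \emph{CBF on} $\{H\ge0\}$ if $\nabla H\ne0$
wherever $H=0$ and, for some extended class $\mathcal K$ function
$\alpha$,
\[
\sup_{u\in\R^m}\dot H(x,u)\ge-\alpha(H(x))
\quad\text{whenever } H(x)\ge0,
\]
where $\dot H(x,u)=\nabla H(x)^T(f(x)+g(x)u)$.
\end{definition}

\section{From Power Balance to Safety}
\label{sec:main}

\newsec{Robotic Systems.}
Let $Q\subset\R^k$ be open and write $x=(q,\dq)\in Q\times\R^k$. The
robot obeys
\begin{equation}
\label{eq:robot}
D(q)\ddot q+C(q,\dq)\dq+G(q)=Bu .
\end{equation}
Here $D$ is $C^1$, symmetric and positive definite, $C$ and $G$ are
continuous, and $\dot D-2C$ is skew-symmetric, as is standard for
Lagrangian systems \cite[Ch.~4]{murray}. Throughout, the robot is
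\emph{fully actuated}: $u\in\R^k$ and $B$ is invertible.

\newsec{Energy-based Safety Constraints.}
Given a $C^1$ constraint $h:Q\to\R$ with Jacobian $J_h$, and a gain
$\alpha_e>0$, define as in \cite{ska}
\[
h_D:=\alpha_e h(q)-\tfrac12\dq^TD(q)\dq,
\qquad \SD:=\{x: h_D(x)\ge0\}.
\]
Kinetic energy is nonnegative, so $h(q)\ge0$ on $\SD$.

\newsec{Main result.}
Fix an extended class $\mathcal K$ function $\alpha$ and an arbitrary
desired input $\ud(x,t)$. The controller is
\begin{equation}
\label{eq:qp}
\begin{aligned}
u^*(x,t)={}&\operatorname*{argmin}_{u\in\R^k}\ \|u-\ud(x,t)\|^2\\
\text{s.t. }&-\dq^TBu+G^T\dq+\alpha_eJ_h\dq\ge-\alpha(h_D).
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{ska}}]
\label{thm:main}
For the fully actuated system \eqref{eq:robot}:
\begin{enumerate}
\item[(i)] The QP \eqref{eq:qp} is feasible on $\SD$. If $J_h\ne0$
wherever $h=0$, then $h_D$ is a CBF on $\SD$.
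\item[(ii)] Wherever the QP is feasible, its unique solution is
\begin{equation}
\label{eq:closed}
u^*=\ud+
\begin{cases}
\dfrac{B^T\dq}{\|B^T\dq\|^2}\,\Psi & \text{if }\Psi<0,\\[2mm]
0 & \text{if }\Psi\ge0,
\end{cases}
\end{equation}
where $\Psi:=\dq^T(\alpha_eJ_h^T+G-B\ud)+\alpha(h_D)$.
\item[(iii)] Let $u=u^*$ wherever the QP is feasible, and let $u$ be
arbitrary elsewhere. Then $\SD$ is forward invariant.
\end{enumerate}
\end{theorem}

The condition on $J_h$ is the one noted in \cite{ska} directly after the
theorem, and it serves only the gradient clause of
Definition~\ref{def:cbf}. In \cite{ska} the controller is stated on
$\SD$. To ask whether a solution can leave $\SD$, one must also have an
input outside it, and (iii) simply lets the same program run there. The
conclusion is that those values are never used.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b:=B^T\dq$ and $u_0:=B^{-1}(G+\alpha_eJ_h^T)$. By \eqref{eq:robot}
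and skew-symmetry, the kinetic energy has derivative
$\dq^TD\ddot q+\frac12\dq^T\dot D\dq=\dq^T(Bu-G)$. Therefore
\begin{equation}
\label{eq:power}
\dot h_D=b^T(u_0-u),
\end{equation}
and the constraint in \eqref{eq:qp} reads $\dot h_D\ge-\alpha(h_D)$.

(i) The input $u_0$ gives $\dot h_D=0\ge-\alpha(h_D)$ on $\SD$. If
$\nabla h_D=0$, then $D\dq=0$, so $\dq=0$, and then $J_h=0$ and
$h_D=\alpha_eh$. Under the condition on $J_h$, this forces $h_D\ne0$.

(ii) For $w=u-\ud$, the program minimizes $\|w\|$ subject to
$b^Tw\le\Psi$. If $\Psi\ge0$, the minimizer is $w=0$. If $\Psi<0$,
feasibility forces $b\ne0$, and Cauchy--Schwarz gives
$\|b\|\|w\|\ge-b^Tw\ge|\Psi|$, with equality throughout exactly when
$w=\Psi b/\|b\|^2$.

(iii) We have $\dot h_D\ge0$ wherever $h_D<0$. Indeed, if $b=0$, then
$\dot h_D=0$ for every input, by \eqref{eq:power}. If $b\ne0$, the
constraint defines a nonempty half-space, so $u=u^*$ and
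$\dot h_D\ge-\alpha(h_D)>0$. Now suppose that a solution starts in $\SD$
and has $h_D(x(t))<0$, and let $s<t$ be the last earlier time at which
$h_D\ge0$. Since $h_D(x(\cdot))$ is absolutely continuous on $[s,t]$,
\[
h_D(x(t))=h_D(x(s))+\int_s^t\dot h_D\,d\tau\ge0,
\]
a contradiction.
\end{proof}

\begin{remark}
Only the sign of $\alpha$ was used. Moreover, (iii) holds with the same
proof if, outside $\SD$, the QP is replaced by any input with
$b^T(u_0-u)\ge0$, such as $u_0$ itself.
\end{remark}

\newsec{Velocity commands.}
Suppose that the robot accepts a velocity command $v$ through
$u=-K(\dq-v)$, with $K\succ0$. Then \eqref{eq:power} becomes
\[
\dot h_D=(K^Tb)^T(\dq+K^{-1}u_0-v).
\]
The proof above, with $K^Tb$, $\dq+K^{-1}u_0$ and $v$ in place of $b$,
$u_0$ and $u$, therefore gives the corresponding result for the velocity
filter of \cite[Theorem~3]{ska}.

\section{Solutions at the Boundary}
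\label{sec:boundary}

We now show that the conventions in Theorem~\ref{thm:main}(iii) give
nothing away. The delicate states form the set
\[
Z:=\{(q,0):h(q)=0\}.
\]
In this section, \emph{Lipschitz} means continuous and locally Lipschitz
in the state, locally uniformly in time. We use the standard existence,
uniqueness, continuation and continuous dependence theorems for
Lipschitz differential equations \cite[Ch.~3]{khalil}.

\begin{example}[\textbf{Point Mass at a Wall}]
\label{ex:wall}
Take $\ddot q=u$, $h=q$, $\alpha_e=1$ and $\ud=-1$, so that
$\SD=\{q\ge\dq^2/2\}$ and $\Psi=2\dq+\alpha(h_D)$. On $\SD$ we have
$u^*=-1$ when $\dq\ge0$, and $u^*=1$ when $h_D=0$ and $\dq<0$. Thus $u^*$
is discontinuous at the origin, and the Lipschitz continuity asserted in
the proof in \cite{ska} fails. A similar discontinuity appears in
\cite[Example~III.4]{alyaseen}.

No solution from the origin stays in $\SD$. Along such a solution
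$\ddot q=-1$ whenever $\dq>0$, so $\dq$ never becomes positive and
$q\le0$. The state would therefore remain at the origin, which is
impossible since $u^*=-1$ there. So the theorem cannot promise a safe
solution from every state of $\SD$. Nor can the input outside $\SD$ be
wholly arbitrary: if it is $-1$, then $q=-t^2/2$ is a solution that
leaves.
\end{example}

\newsec{Existence.}
Away from $Z$, solutions exist under the usual assumptions. The
regularity of $u^*$ used here is an instance of
\cite[Lemma~IV.1]{alyaseen}.

\begin{proposition}
Let $C$, $G$, $J_h$, $\alpha$ and $\ud$ be Lipschitz, and let
$\Omega:=\{\dq\ne0\}\cup\{h_D>0\}$. From each $x_0\in\SD\setminus Z$, the
closed loop $u=u^*$ has a unique maximal solution in $\Omega$, and this
solution stays in $\SD$. If $h_D(x_0)>0$, then $h_D$ stays positive. If,
in addition, $\{q\in Q:h(q)\ge0\}$ is compact, the solution exists for
all $t\ge0$.
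\end{proposition}

\begin{proof}
Where $\dq\ne0$, we have $u^*=\ud+\min\{\Psi,0\}\,b/\|b\|^2$. Near a
point with $\dq=0$ and $h_D>0$, we have $\Psi>0$ and so $u^*=\ud$. Hence
$u^*$ is Lipschitz on the open set $\Omega\supset\SD\setminus Z$, and the
first claim follows from Theorem~\ref{thm:main}(iii). If
$c:=h_D(x_0)>0$, choose $L$ with $\alpha(r)\le Lr$ on $[0,c]$. Then
$\dot h_D\ge-Lh_D$ whenever $h_D\le c$, so $h_D(x(t))\ge ce^{-Lt}$. In
the compact case $\SD$ is compact too. On bounded time intervals the
solution then stays in a compact subset of $\Omega$, so it continues for
all time.
\end{proof}

\newsec{Lipschitz extensions.}
One could instead read \cite{ska} as assuming a Lipschitz feedback that
agrees with $u^*$ on $\SD$. This is possible only in special cases.
Suppose that $J_h(q_0)\ne0$ and $w:=\ud-u_0\ne0$ at some $(q_0,0)\in Z$
and some time. Choose $q_j\to q_0$ with $h(q_j)>0$, and velocities
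$\dq_j=c_jB^{-T}w$ with $c_j>0$ fixed by $h_D=0$, so that $c_j\to0$. At
these states the constraint gives $w^T(u^*-u_0)\le0$, whereas
$w^T(u^*-u_0)=\|w\|^2$ at $(q_0,0)$. Thus $u^*$ is discontinuous on
$\SD$. For completeness we cover the remaining cases, by the classical
perturbation argument for Nagumo's theorem.

\begin{proposition}
Let $J_h\ne0$ wherever $h=0$. If a feedback agrees with $u^*$ on $\SD$
and its closed-loop vector field $F(x,t)$ is Lipschitz on
$Q\times\R^k$, then $\SD$ is forward invariant.
\end{proposition}

\begin{proof}
Otherwise some solution has $h_D(x(s))=0$ and $h_D<0$ just after $s$. Put
$\nu:=\nabla h_D(x(s))$, which is nonzero by Theorem~\ref{thm:main}(i).
Let $x_\varepsilon$ solve
$\dot x_\varepsilon=F(x_\varepsilon,t)+\varepsilon\nu$ with
$x_\varepsilon(s)=x(s)$. For some $\delta>0$ and all small
$\varepsilon>0$, these solutions exist on $[s,s+\delta]$ and stay where
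$\nabla h_D^T\nu>0$. By the constraint in \eqref{eq:qp}, the function
$h_D(x_\varepsilon(\cdot))$ has positive derivative at each of its zeros,
so it remains nonnegative. Letting $\varepsilon\to0$ gives
$h_D(x(\cdot))\ge0$ on $[s,s+\delta]$, a contradiction.
\end{proof}

\end{document}
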